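\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{\Large A Short Proof of the Gaussian Approximation for Second Moments of High-Dimensional Time Series in a $K$-Sample Setting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Mause and Steland (2020) approximate a sum of squared bilinear forms of $K$ sample covariance matrices by a sum of squared Brownian motions, with no restriction on the dimension. Their proof rests on a martingale approximation and a strong invariance principle for dependent variables. We give a direct proof under the same assumptions, which permit long memory and innovations that are not identically distributed. The linear filters are restarted at the square numbers, and the resulting independent block sums are embedded by Skorokhod's theorem. One inequality, a consequence of Young's convolution inequality, controls both the blocks and the cost of restarting. The proof also identifies the constants of the approximation and shows that the growth condition imposed on them is necessary.}

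\section{INTRODUCTION}

This paper is concerned with the large sample theory behind tests for a change in the covariance structure of $K$ independent high-dimensional time series. Data of this kind arise when $d_T$ sensors at each of $K$ sites are read over a period $[0,T]$, at rates that vary between the sites. Since $d_T$ may far exceed the sample sizes, one examines the covariance of two projections of the data, that is, a bilinear form $\bm v'\hat{\bm\Sigma}\bm w$ of the sample covariance matrix. \citet{MS20} build their sum of squares test from the partial sums of such forms. It is justified by their main result, Theorem~3.1, which couples the sum of squares with $K$ independent Brownian motions whenever the weighting vectors are bounded in $\ell_1$.

The difficult part of that theorem is the coupling for one sample, which is taken from Theorem~4.1 of \citet{SvS17}. Following \citet{Kou95}, these authors construct an approximating martingale from tail sums of products of the filter coefficients. A series of estimates for those tail sums then serves to verify the conditions of a strong invariance principle of \citet{Phi86} for dependent variables in Hilbert space. \citet{Ste20} refines this approach to allow for a change-point.

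Let us recall the closest later work. \citet{MiS22a,MiS22b} treat nonlinear and nonstationary series by decoupling consecutive blocks and applying a central limit theorem in Wasserstein distance. They need the influence of an innovation at lag $l$ to be $\mathcal O(l^{-\beta})$ with $\beta>1$. This excludes long memory, whereas the present model allows every $\beta>3/4$. The range $\beta>3/4$ is covered by \citet{ZKW26}, who combine martingale and $m$-dependent approximations. Their result concerns the maximal entry of the full-sample estimation error of a stationary Gaussian series, and is not a coupling of partial sums.

Our contribution is a short proof of the theorem of Mause and Steland, including the one-sample coupling. At each square number we erase the memory of the filters, which makes the block sums exactly independent. The erased coefficients are small in $\ell_{4/3}$, and by Lemma~\ref{lem:max} this is all that matters. No approximating martingale is constructed, no conditional variance is estimated, and no limit theorem for dependent variables is used. The Brownian motions are built next to the original data, so their independence across samples needs no separate argument.

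The ingredients are classical. Combining growing blocks with Skorokhod embedding is the method of \citet{PS75}. Blocks are made independent by altering earlier innovations in \citet{BHS11} and \citet{MiS22a}, and the latter paper has an $L_2$ bound of the same form as our Theorem~\ref{thm:one}. The moment bound for quadratic forms that we reprove goes back to \citet{Whi60}, and convolution inequalities are a familiar tool for such forms, see, e.g., \citet{NP18}. What we add is the observation that one $\ell_{4/3}$ bound for time-varying filters lets this scheme run under the full assumptions of the theorem.

Section~2 describes the model and Section~3 states the results. All proofs are collected in Section~4.

\section{MODEL AND MAIN ASSUMPTIONS}

We work in the setting of \citet{MS20}. Site $j\in\{1,\dots,K\}$ has sampling frequency $\omega_j\in(0,1]$ and delivers $N_j=\lfloor\omega_jT\rfloor$ vectors $\bm Y_{T,j,i}\in\mathbb R^{d_T}$, where $T$ is so large that $N_j\ge1$. Their coordinates are linear processes,
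\begin{equation}\label{model}
Y_{T,j,i}^{(\nu)}=\sum_{l=0}^\infty c_{T,j,l}^{(\nu)}\,\epsilon_{j,i-l},\qquad \nu=1,\dots,d_T,
\end{equation}
and this formula defines them for all $i\ge1$. For some $\vartheta_j\in(0,1/2)$ the coefficients obey
\begin{equation}\label{decay}
\sup_{T}\max_{\nu\le d_T}|c_{T,j,l}^{(\nu)}|^2=\mathcal O\big((1+l)^{-3/2-\vartheta_j}\big),\qquad l\ge0 .
\end{equation}
The innovations $\epsilon_{j,s}$, $s\in\mathbb Z$, of the $j$th sample live on a space $(\Omega^{(j)},\mathcal F^{(j)},P^{(j)})$, and the $K$ samples are independent. Within a sample the innovations are independent, though not necessarily identically distributed, and for some $\delta_j>0$
\begin{equation}\label{moments}
E\epsilon_{j,s}=0,\qquad \sup_{s}E|\epsilon_{j,s}|^{4+\delta_j}<\infty .
\end{equation}
Finally, the weighting vectors $\bm v_{T,j},\bm w_{T,j}\in\mathbb R^{d_T}$ satisfy
\begin{equation}\label{weights}
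\sup_T\|\bm v_{T,j}\|_{\ell_1}<\infty,\qquad \sup_T\|\bm w_{T,j}\|_{\ell_1}<\infty .
\end{equation}

We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The letter $C$ denotes constants that depend only on $\vartheta_j$, $\delta_j$ and the bounds in \eqref{decay}--\eqref{weights}; in particular, they are free of $T$ and $d_T$. The following exponents, which we have not tried to optimize, are used throughout:
\begin{equation}\label{exponents}
p_j=2+\frac{\min\{\delta_j,4\}}2\in(2,4],\qquad
\gamma_j=\min\Big\{\frac{\vartheta_j}8,\ \frac14-\frac1{2p_j}\Big\},\qquad
\lambda_j=\frac{\gamma_j^2}2 .
\end{equation}

\section{ASYMPTOTICS}

Let $\tilde\Omega^{(j)}=\Omega^{(j)}\times[0,1]$ carry the product of $P^{(j)}$ and Lebesgue measure, and let $(\tilde\Omega,\tilde{\mathcal F},\tilde P)$ be the product of these $K$ spaces. Thus we attach one independent uniform variable to each sample. The data, viewed on $\tilde\Omega$, serve as their own equivalent version.

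\subsection{Approximations for the Sum of Squares Statistic}

For $k\ge0$ consider the centered bilinear form and its variance,
\[
D_{T,k}^{(j)}=\sum_{i=1}^k\bm v_{T,j}'\big(\bm Y_{T,j,i}\bm Y_{T,j,i}'-E\,\bm Y_{T,j,i}\bm Y_{T,j,i}'\big)\bm w_{T,j},
\qquad V_{T,j}(k)=\Var D_{T,k}^{(j)} .
\]
The scaled process and its bridge are
\[
\mathcal D_T^{(j)}(t)=N_j^{-1/2}D^{(j)}_{T,\lfloor tN_j\rfloor},\qquad
\Delta_T^{(j)}(t)=\mathcal D_T^{(j)}(t)-\frac{\lfloor tN_j\rfloor}{N_j}\,\mathcal D_T^{(j)}(1),\qquad t\in[0,1].
\]
Likewise, a Brownian motion $B_T^{(j)}$ on $[0,\infty)$ has the $[0,1]$-version $\mathcal B_T^{(j)}(t)=N_j^{-1/2}B_T^{(j)}(N_jt)$, with bridge $\overline{\mathcal B}_T^{(j)}(t)=\mathcal B_T^{(j)}(t)-t\mathcal B_T^{(j)}(1)$. \citet{SvS17} and \citet{MS20} use one symbol for $B_T^{(j)}$ and $\mathcal B_T^{(j)}$.

The long-run variance (LRV) parameters $\alpha_{T,j}^2$ of the approximation may be any positive numbers. How well they fit is measured, for real $n\ge1$, by
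\[
e_{T,j}(n)=\frac1n\max_{k\le n}\big|V_{T,j}(k)-\alpha_{T,j}^2k\big| .
\]
With $\mathcal H_j=\{N_j,N_j/2,N_j/4,\dots\}\cap[1,\infty)$ we define the finite, nonrandom constants
\begin{equation}\label{const}
\tilde C_{T,j}=\frac{(1+\alpha_{T,j})^2}{\alpha_{T,j}}\Big(1+\sum_{n\in\mathcal H_j}n^{\lambda_j}e_{T,j}(n)^{1/4}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{model}--\eqref{weights} and let $\alpha_{T,j}>0$. For every $T$ there are independent standard Brownian motions $B_T^{(j)}$ and random variables $R_{T,j}\ge0$ with $ER_{T,j}\le C$, defined on $\tilde\Omega^{(j)}$, $j=1,\dots,K$, such that $\tilde P$-a.s., simultaneously for all $k_j\le N_j$,
\begin{equation}\label{main1}
\bigg|\sum_{j=1}^K\big(D_{T,k_j}^{(j)}\big)^2-\sum_{j=1}^K\big(\alpha_{T,j}B_T^{(j)}(k_j)\big)^2\bigg|
\le\sum_{j=1}^K\alpha_{T,j}R_{T,j}\tilde C_{T,j}\,k_j^{1-\lambda_j}.
\end{equation}
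If, moreover, $\alpha_{T,j}\to\alpha_j^*\in(0,\infty)$ and $\tilde C_{T,j}N_j^{-\lambda_j}\to0$ for all $j$ as $T\to\infty$, then
\begin{align}
\sup_{\bm t\in[0,1]^K}\bigg|\sum_{j=1}^K\big(\mathcal D_T^{(j)}(t_j)\big)^2-\sum_{j=1}^K\Big(\alpha_{T,j}\mathcal B_T^{(j)}\Big(\frac{\lfloor t_jN_j\rfloor}{N_j}\Big)\Big)^2\bigg|&=o_P(1),\label{main2}\\
\sup_{\bm t\in[0,1]^K}\bigg|\sum_{j=1}^K\big(\Delta_T^{(j)}(t_j)\big)^2-\sum_{j=1}^K\Big(\alpha_{T,j}\overline{\mathcal B}_T^{(j)}\Big(\frac{\lfloor t_jN_j\rfloor}{N_j}\Big)\Big)^2\bigg|&=o_P(1).\label{main3}
\end{align}
\end{theorem}

\begin{remark}
This is Theorem~3.1 of \citet{MS20}. Their notation $\tilde C_{T,j}=\max\{C_{T,j}^2,C_{T,j}\}$ is matched by $C_{T,j}=\tilde C_{T,j}^{1/2}$, and \eqref{main1} gives their bound $\sum_j\alpha_{T,j}\mathcal O_P(\tilde C_{T,j}k_j^{1-\lambda_j})$ uniformly in $T$ and the $k_j$. They leave the constants unspecified. Nothing is lost by the choice \eqref{const}: by Theorem~\ref{thm:const} below, our growth condition holds whenever \eqref{main2} can hold at all.
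\end{remark}

The theorem is deduced from the following finite-sample bound, which takes the place of Theorem~4.1 of \citet{SvS17}.

\begin{theorem}\label{thm:one}
Assume \eqref{model}--\eqref{weights}. For every $T$ and $j$ there is a standard Brownian motion $W_T^{(j)}$ on $\tilde\Omega^{(j)}$ such that, for all real $n\ge1$ and $A\ge1$ and all numbers $t_k\in[0,A^2n]$, $1\le k\le n$,
\begin{equation}\label{one}
\Big\|\max_{1\le k\le n}\big|D_{T,k}^{(j)}-W_T^{(j)}(t_k)\big|\Big\|_2
\le CA\sqrt n\,\bigg(n^{-2\lambda_j}+\max_{1\le k\le n}\Big|\frac{V_{T,j}(k)-t_k}{n}\Big|^{1/4}\bigg).
\end{equation}
\end{theorem}

\subsection{Approximations for the Pooled Statistic}

When all sites use the same weighting vectors, $\sum_jD^{(j)}_{T,k_j}$ is the bilinear form of the pooled partial sums. The same Brownian motions approximate it, cf.\ Theorem~3.3 of \citet{MS20}. Put $N=N_1+\dots+N_K$.

\begin{corollary}\label{cor:pooled}
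Assume \eqref{model}--\eqref{weights}. There are $R'_{T,j}\ge0$ with $ER'_{T,j}\le C$ such that a.s., for all $k_j\le N_j$,
\begin{equation}\label{pooled}
\bigg|\sum_{j=1}^KD_{T,k_j}^{(j)}-\sum_{j=1}^K\alpha_{T,j}B_T^{(j)}(k_j)\bigg|\le\sum_{j=1}^K\alpha_{T,j}R'_{T,j}\tilde C_{T,j}\,k_j^{1/2-\lambda_j}.
\end{equation}
If $\alpha_{T,j}\tilde C_{T,j}N_j^{-\lambda_j}\to0$ for all $j$, the maximum of the left side is $o_P(\sqrt N)$. After passing to a suitable equivalent version for each $T$, it is $o(\sqrt N)$ a.s.
\end{corollary}

\subsection{The Constants and the LRV Parameters}

Our last result explains the growth condition. It is not needed for the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:const}
Assume \eqref{model}--\eqref{weights}.
\begin{itemize}
\item[(i)] If $\alpha_{T,j}\to\alpha_j^*\in(0,\infty)$ for all $j$, the following are equivalent:
\begin{itemize}
\item[(a)] $\tilde C_{T,j}N_j^{-\lambda_j}\to0$ for all $j$;
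\item[(b)] \eqref{main2} holds for some coupling of the data with standard Brownian motions;
\item[(c)] $e_{T,j}(N_j)\to0$ for all $j$.
\end{itemize}
\item[(ii)] If $E\epsilon_{j,s}^2$ and $E\epsilon_{j,s}^4$ do not depend on $s$, then $\alpha_{T,j}^2=\lim_kV_{T,j}(k)/k$ exists, and with this choice
\begin{equation}\label{uniform}
\Big\|\sup_{k\ge1}k^{\lambda_j-1/2}\big|D_{T,k}^{(j)}-W_T^{(j)}(\alpha_{T,j}^2k)\big|\Big\|_2\le C .
\end{equation}
If also $V_{T,j}(N_j)/N_j\to\alpha_j^2>0$, as assumed by \citet{MS20}, then $\alpha_{T,j}\to\alpha_j$ and $\tilde C_{T,j}=\mathcal O(1)$.
\end{itemize}
\end{theorem}

\begin{remark}
(i) \citet{SvS17} conjectured that the constant in their strong approximation can be taken independent of the sample size. For constant second and fourth moments, \eqref{uniform} shows this in the $L_2$ sense.

(ii) For general innovations the growth condition cannot be dropped. Let $K=d_T=1$, take unit weights, and let $Y_{T,i}=c_T\epsilon_i$. Let $\epsilon_i$ be normal, with variance $1$ if $4^m<i\le2\cdot4^m$ for some $m\ge0$ and with variance $2$ otherwise. Choose $c_T^4\in[1/8,1/2]$ so that $V_T(N)=N$. For $N=4^{m+1}$ the function $V_T$ has slope $2c_T^4$ on $(N/4,N/2]$ and slope $8c_T^4$ on $(N/2,N]$. Hence (c) fails for every choice of $\alpha_T$.
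\end{remark}

\section{PROOFS}

We use the following standard facts.

\begin{itemize}
\item[(F1)] \emph{Doob's and Burkholder's inequalities} \citep[Theorems 2.2 and 2.10]{HH80}. For $q>1$, $q'=\min\{q,2\}$ and martingale differences $d_r$,
\[
\Big\|\max_m\Big|\sum_{r\le m}d_r\Big|\Big\|_q^{q'}\le C_q\sum_r\|d_r\|_q^{q'} .
\]
\item[(F2)] \emph{Maximal inequality} \citep[Theorem 1]{Mor76}. Let $p>2$ and $u_i\ge0$. If random variables $X_1,\dots,X_n$ satisfy $\|\sum_{i\in I}X_i\|_p^2\le\sum_{i\in I}u_i$ for every interval $I$, then $\|\max_{k\le n}|\sum_{i\le k}X_i|\|_p^2\le C_p\sum_{i\le n}u_i$.
\item[(F3)] \emph{Skorokhod embedding} (\citealp[Chapter 7]{Sko65}; for the moment bound see \citealp[Theorem A.1]{HH80}). Let $\xi_1,\xi_2,\ldots\in L_p$, $p\ge2$, be independent and centered. On some probability space there are a standard Brownian motion $W$ and times $0=\tau_0\le\tau_1\le\cdots$ with independent increments such that $(W(\tau_r))_r$ has the law of $(\xi_1+\dots+\xi_r)_r$ and
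\[
E(\tau_r-\tau_{r-1})=E\xi_r^2,\qquad E(\tau_r-\tau_{r-1})^{p/2}\le C_pE|\xi_r|^p .
\]
\item[(F4)] \emph{Transfer} \citep[Theorem 6.10]{Kal02}. Let $X',Z'$ be random elements of Polish spaces, let $X\stackrel d=X'$, and let $U$ be uniform and independent of $X$. Then $(X,f(X,U))\stackrel d=(X',Z')$ for some measurable $f$.
\item[(F5)] \emph{Brownian paths} \citep[Theorem I.2.1]{RY99}. The $1/4$-H\"older constant of $W$ on $[0,1]$ has all moments. By scaling, $\|\sup_{t\le u}|W(t)|\|_p\le C_p\sqrt u$ and
\[
\Big\|\sup_{s,t\le u,\ |s-t|\le h}|W(s)-W(t)|\Big\|_2\le C(uh)^{1/4}.
\]
\end{itemize}

Fix $T$ and $j$, and drop these indices where possible. For $x,y\in\ell_2(\mathbb Z)$ put
\[
\epsilon(x)=\sum_sx(s)\epsilon_s,\qquad Q(x,y)=\epsilon(x)\epsilon(y)-E\,\epsilon(x)\epsilon(y).
\]
By (F1) and \eqref{moments}, $\|\epsilon(x)\|_{2p}\le C\|x\|_{\ell_2}$. So $Q$ is a continuous symmetric bilinear map into $L_p$. Let $a_i(s)=\sum_\nu v_\nu c^{(\nu)}_{i-s}$ and $b_i(s)=\sum_\nu w_\nu c^{(\nu)}_{i-s}$ for $s\le i$, and $a_i(s)=b_i(s)=0$ for $s>i$. By \eqref{decay} and \eqref{weights},
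\[
D_k=\sum_{i=1}^kQ(a_i,b_i),\qquad |a_i(s)|,|b_i(s)|\le g(i-s),
\]
where $g(l)=C(1+l)^{-3/4-\vartheta/2}$ for $l\ge0$ and $g(l)=0$ for $l<0$. The dimension plays no further role. Note that $\|g\|_{\ell_{4/3}}\le C$ and
\begin{equation}\label{tail}
\Big(\sum_{l\ge m}g(l)^{4/3}\Big)^{3/4}\le Cm^{-\vartheta/2},\qquad m\ge1 .
\end{equation}

\begin{lemma}\label{lem:max}
If $|x_i(s)|,|y_i(s)|\le g(i-s)$ for all $i\ge1$ and $s\in\mathbb Z$, then for all $n\ge1$
\[
\Big\|\max_{k\le n}\Big|\sum_{i=1}^kQ(x_i,y_i)\Big|\Big\|_p^2\le C\sum_{i\le n}\|x_i\|_{\ell_{4/3}} .
\]
\end{lemma}

\noindent\textit{Proof of Lemma \ref{lem:max}:}

By (F2) it suffices to show $\|\sum_{i\in I}Q(x_i,y_i)\|_p^2\le C\sum_{i\in I}\|x_i\|_{\ell_{4/3}}$ for finite intervals $I$. By continuity of $Q$ we may assume that the $x_i$ and $y_i$ have finite support. With $M_{st}=\sum_{i\in I}x_i(s)y_i(t)$,
\[
\sum_{i\in I}Q(x_i,y_i)=\sum_sM_{ss}(\epsilon_s^2-E\epsilon_s^2)+\sum_s\epsilon_s\sum_{t<s}(M_{st}+M_{ts})\epsilon_t .
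\]
Apply (F1) to both sums over $s$, and then to the sum over $t$, which is independent of $\epsilon_s$. This bounds the squared $L_p$ norm by $C\sum_{s,t}M_{st}^2$. Now $|\langle x_i,x_m\rangle|\le(g*|x_i|)(m)$, and likewise for $y$. The Cauchy--Schwarz inequality in $m$ and Young's inequality $\|g*x\|_{\ell_2}\le\|g\|_{\ell_{4/3}}\|x\|_{\ell_{4/3}}$ therefore give
\[
\sum_{s,t}M_{st}^2=\sum_{i,m\in I}\langle x_i,x_m\rangle\langle y_i,y_m\rangle
\le\sum_{i\in I}\big\|g*|x_i|\big\|_{\ell_2}\big\|g*|y_i|\big\|_{\ell_2}
\le\|g\|_{\ell_{4/3}}^3\sum_{i\in I}\|x_i\|_{\ell_{4/3}},
\]
as required. \hfill$\Box$

\medskip
In particular, the maximal partial sum of any $m$ consecutive terms $Q(x_i,y_i)$ has $L_p$ norm at most $C\sqrt m$. Thus
\begin{equation}\label{size}
\Big\|\max_{k\le n}|D_k|\Big\|_p\le C\sqrt n,\qquad V(k)\le Ck .
\end{equation}

\noindent\textit{Proof of Theorem \ref{thm:main}:}

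Take $W$ from Theorem~\ref{thm:one}, which is proved next, and put $B(t)=W(\alpha^2t)/\alpha$. These $K$ standard Brownian motions are independent, since they live on different factors of $\tilde\Omega$. Using \eqref{one} with $t_k=\alpha^2k$ and $A=1+\alpha$ for the first bound, and \eqref{size} and (F5) for the second, we have
\begin{align}
\Big\|\max_{k\le n}|D_k-\alpha B(k)|\Big\|_2&\le C(1+\alpha)\sqrt n\,\big(n^{-2\lambda}+e(n)^{1/4}\big),\label{minus}\\
\Big\|\max_{k\le n}|D_k+\alpha B(k)|\Big\|_2&\le C(1+\alpha)\sqrt n .\label{plus}
\end{align}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{squares}
E\max_{k\le n}\big|D_k^2-\alpha^2B(k)^2\big|\le C(1+\alpha)^2\,n\,\big(n^{-2\lambda}+e(n)^{1/4}\big).
\end{equation}
Every $k\in\{1,\dots,N_j\}$ lies in $(n/2,n]$ for some $n\in\mathcal H_j$. Hence
\[
E\max_{1\le k\le N_j}k^{\lambda-1}\big|D_k^2-\alpha^2B(k)^2\big|
\le C(1+\alpha)^2\sum_{n\in\mathcal H_j}\big(n^{-\lambda}+n^\lambda e(n)^{1/4}\big)\le C\alpha\tilde C .
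\]
Let $R_{T,j}$ be the maximum on the left divided by $\alpha\tilde C$. Summing over $j$ proves \eqref{main1}.

Under the additional hypotheses $\alpha$ stays bounded and $e(N_j)^{1/4}\le\tilde CN_j^{-\lambda}\to0$. Take $n=N_j$ in \eqref{squares}, divide by $N_j$ and sum over $j$. This shows that the left side of \eqref{main2} tends to zero in $L_1$. Finally, the map $(z_k)\mapsto(z_k-kz_{N_j}/N_j)$ is linear and at most doubles $\max_{k\le N_j}|z_k|$. So \eqref{minus} and \eqref{plus} with $n=N_j$ hold for the bridges as well, and \eqref{main3} follows in the same way. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm:one}:}

\emph{Step 1: restarting the filters.} Let $I_r=\{i:(r-1)^2<i\le r^2\}$ for $r\ge1$, and let $r(k)=\lfloor\sqrt k\rfloor$. For $i\in I_r$ put $a_i^\circ=a_i\bm 1_{I_r}$ and $b_i^\circ=b_i\bm 1_{I_r}$, and define
\[
\xi_r=\sum_{i\in I_r}Q(a_i^\circ,b_i^\circ),\qquad S_r=\xi_1+\dots+\xi_r .
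\]
The $\xi_r$ are centered. They are independent, because $\xi_r$ involves only the $\epsilon_s$ with $s\in I_r$. Since $|I_r|<2r$, Lemma~\ref{lem:max} gives
\begin{equation}\label{blocks}
\|\xi_r\|_p\le C\sqrt r,\qquad \Big\|\max_{k\le n}|S_{r(k)}|\Big\|_p\le C\sqrt n .
\end{equation}
If $i$ is the $m$th element of its block, only lags $l\ge m$ have been erased. By \eqref{tail}, $a_i-a_i^\circ$ and $b_i-b_i^\circ$ then have $\ell_{4/3}$ norm at most $Cm^{-\vartheta/2}$. Applying the lemma to both terms of
\[
Q(a_i,b_i)-Q(a_i^\circ,b_i^\circ)=Q(a_i-a_i^\circ,b_i)+Q(b_i-b_i^\circ,a_i^\circ)
\]
yields
\[
\Big\|\max_{r\le\sqrt n}|D_{r^2}-S_r|\Big\|_p^2\le C\sum_{r\le\sqrt n}\ \sum_{m=1}^{2r}m^{-\vartheta/2}\le Cn^{1-\vartheta/4}.
\]
Applying it within each block yields
\[
E\max_{k\le n}|D_k-D_{r(k)^2}|^p\le\sum_{r\le\sqrt n}E\max_{k\in I_{r+1}}|D_k-D_{r^2}|^p\le C\sum_{r\le\sqrt n}r^{p/2}\le Cn^{1/2+p/4}.
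\]
By the choice of $\gamma$ in \eqref{exponents}, these two bounds combine to
\begin{equation}\label{restart}
\Big\|\max_{k\le n}|D_k-S_{r(k)}|\Big\|_p\le Cn^{1/2-\gamma}.
\end{equation}

\emph{Step 2: embedding.} Apply (F3) to $(\xi_r)$, and use (F4) with $X=(S_r)$ to realize $W$ and $(\tau_r)$ on $\tilde\Omega^{(j)}$. Then $S_r=W(\tau_r)$ a.s.\ and $E\tau_r=ES_r^2$ for all $r$. The construction does not involve $n$, $A$ or the $t_k$. By (F1) with $q=p/2\in(1,2]$ and \eqref{blocks},
\[
\Big\|\max_{r\le\sqrt n}|\tau_r-E\tau_r|\Big\|_{p/2}\le C\Big(\sum_{r\le\sqrt n}r^{p/2}\Big)^{2/p}\le Cn^{1/2+1/p}\le Cn^{1-\gamma}.
\]
For $k\le n$, \eqref{size}, \eqref{blocks} and \eqref{restart} give
\[
|E\tau_{r(k)}-V(k)|\le\|S_{r(k)}-D_k\|_2\,\|S_{r(k)}+D_k\|_2\le Cn^{1-\gamma}.
\]
By Markov's inequality, the event $G=\{\max_{k\le n}|\tau_{r(k)}-V(k)|\le n^{1-\gamma/2}\}$ thus satisfies $\tilde P(G^c)\le Cn^{-\gamma/2}$.

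\emph{Step 3: replacing the random times.} Let $Z=\max_{k\le n}|W(\tau_{r(k)})-W(t_k)|$ and $\eta=\max_{k\le n}|V(k)-t_k|/n$. On $G$ the times $\tau_{r(k)}$ and $t_k$ lie in $[0,CA^2n]$ and differ by at most $n(n^{-\gamma/2}+\eta)$. So by (F5),
\[
\|Z\bm 1_G\|_2\le CA\sqrt n\,\big(n^{-\gamma/8}+\eta^{1/4}\big).
\]
Moreover, $\|Z\|_p\le CA\sqrt n$ by \eqref{blocks} and (F5). Since $1/2-1/p\ge2\gamma$, H\"older's inequality gives
\[
\|Z\bm 1_{G^c}\|_2\le\|Z\|_p\,\tilde P(G^c)^{1/2-1/p}\le CAn^{1/2-\gamma^2}.
\]
As $2\lambda=\gamma^2\le\gamma/8$, the last two bounds and \eqref{restart} add up to \eqref{one}. \hfill$\Box$

\medskip
This completes the proof of the main theorem. We turn to the supplementary results.

\bigskip
\noindent\textit{Proof of Corollary \ref{cor:pooled}:}

Summing \eqref{minus} over $n\in\mathcal H_j$ with weights $n^{\lambda-1/2}$ gives
\[
E\max_{1\le k\le N_j}k^{\lambda-1/2}|D_k-\alpha B(k)|\le C\alpha\tilde C,
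\]
and \eqref{pooled} follows. Let $Z_T$ be the maximum of the left side of \eqref{pooled}, divided by $\sqrt N$. Then $EZ_T\le C\sum_j\alpha_{T,j}\tilde C_{T,j}N_j^{-\lambda_j}\to0$. By Markov's inequality the quantile function of $Z_T$ satisfies $F_T^{-1}(u)\le EZ_T/(1-u)\to0$ for every $u\in(0,1)$. Take a space with two independent uniform variables $U'$ and $U$. For each $T$, (F4) with $X=F_T^{-1}(U')$ provides on it a copy of the data and the Brownian motions for which $Z_T=F_T^{-1}(U')$. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm:const}:}

(i) Theorem~\ref{thm:main} shows that (a) implies (b). Assume (b), fix $j$, and set all other coordinates of $\bm t$ to zero. Then
\[
Z_T=\max_{k\le N_j}\big|D_k^2/N_j-\alpha^2\mathcal B(k/N_j)^2\big|=o_P(1).
\]
By \eqref{size} and (F5), $Z_T$ is bounded in $L_{p/2}$, and $p/2>1$. Hence $e(N_j)\le EZ_T\to0$, which is (c). Now assume (c). Since $e(2^{-m}N_j)\le\min\{C+\alpha^2,\,2^me(N_j)\}$, dominated convergence gives
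\[
N_j^{-\lambda}\sum_{n\in\mathcal H_j}n^\lambda e(n)^{1/4}=\sum_{0\le m\le\log_2N_j}2^{-m\lambda}e(2^{-m}N_j)^{1/4}\to0,
\]
which implies (a).

(ii) Write $\sigma^2=E\epsilon_s^2$ and $\mu_4=E\epsilon_s^4$. The covariance of $Q(a_i,b_i)$ and $Q(a_m,b_m)$ equals
\[
\sigma^4\big(\langle a_i,a_m\rangle\langle b_i,b_m\rangle+\langle a_i,b_m\rangle\langle b_i,a_m\rangle\big)
+(\mu_4-3\sigma^4)\sum_sa_i(s)b_i(s)a_m(s)b_m(s).
\]
It is a function $\rho(h)$ of $h=|i-m|$. Splitting the next sum at $l=h$, we get
\[
|\rho(h)|\le C\Big(\sum_lg(l)g(l+h)\Big)^2\le C(1+h)^{-1-2\vartheta}.
\]
So $\alpha^2=\rho(0)+2\sum_{h\ge1}\rho(h)\le C$ exists, and
\[
|V(k)-\alpha^2k|\le2\sum_{h\ge1}\min\{h,k\}\,|\rho(h)|\le Ck^{1-2\vartheta}.
\]
Thus $e(n)^{1/4}\le Cn^{-\vartheta/2}\le Cn^{-2\lambda}$. Summing \eqref{one} with $t_k=\alpha^2k$ over $n=1,2,4,\dots$, with weights $n^{\lambda-1/2}$, gives \eqref{uniform}. The bound on $e(n)$ also shows that the sum in \eqref{const} is at most $C$ and that $V(N_j)/N_j-\alpha^2\to0$. This proves the last assertion. \hfill$\Box$

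\end{document}
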